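# Exact limits of randomized lift-interdirection ranks for high-dimensional normal data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivariate rank; Lift-interdirection; Growing dimension; Lower bound; Mahalanobis distance

## Abstract

Randomized lift-interdirections rank $n$ observations in $\mathbb R^p$ by means of $m$ hyperplanes through randomly reflected data points. For fixed $p$ and elliptical data, their ranks are known to approximate the Mahalanobis ranks consistently if $m/n\to\infty$. This article treats centered normal data with $p,m\to\infty$ and $\limsup p/n<1$, and finds the expected proportion of wrongly ordered pairs up to $o(1)$. The ranks are consistent if and only if $p/n\to0$ and $m/(p^{3/2}+p^3/n)\to\infty$. The known condition therefore remains sufficient exactly for $p=O(n^{2/3})$. As long as the reflections are independent and uniformly random, the order $p^{3/2}$ cannot be improved by any data-independent design, nor by any rule that compares two observations through their separation patterns. This lower bound is sharp, including its constant. Counting the same hyperplanes at contracted observations escapes it, and gives consistent ranks if and only if $p/n\to0$ and $m/p\to\infty$.

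## 1. Introduction

Counting hyperplanes is an old way to obtain affine invariant signs and ranks without estimating a scatter matrix. Signs come from the interdirections of Randles (1989), and ranks from the hyperplane counts of Hettmansperger et al. (1999) and Oja and Paindaveine (2005). The complete counts are infeasible beyond small dimensions. Hudecová et al. (2020) therefore subsampled the hyperplanes. Hudecová and Šiman (2022) then replaced the remaining sum over $2^p$ reflections with a single random reflection, and the resulting *randomized* lift-interdirections can be computed for $p$ in the hundreds. Further stochastic ranks, not studied here, appear in Hudecová and Šiman (2024).

The randomization was designed for large $p$, but its justification keeps $p$ fixed. It thus remains to find how large the dimension may be, how many hyperplanes are then required, and whether they could be chosen or used more efficiently. This article answers these questions for normal data with $p\to\infty$ and $\limsup p/n<1$. It gives the limiting error of the ranks, a sharp lower bound over all data-independent designs with independent random reflections, and a modification that needs fewer hyperplanes by a factor of order at least $\sqrt p$. I am not aware of any earlier result on lift-interdirection ranks in growing dimension.

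Several related problems have been studied. Paindaveine and Verdebout (2016) treat high-dimensional spatial sign tests, which are not affine invariant. Briend et al. (2023) determine how many random directions are needed to approximate the halfspace depth. Rademacher and Vempala (2008) bound the number of halfspace queries needed to estimate a length. Knudson et al. (2016) estimate a norm from the proportion of Gaussian halfspaces containing the point, with offsets matched to the size of that norm, and the modification proposed here uses the same principle. Sao (2026) computes Kendall correlations of Gaussian distance rankings after a random projection. The present setting differs in that the hyperplanes are generated by the ranked sample itself. They are dependent, their offsets are dictated by the data, and many of them contain the observation being ranked.

Section 2 defines the counts and the error criterion, Section 3 states the results, and Section 4 evaluates them at published parameter values. Section 5 discusses their scope. All proofs are in Appendix A.

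## 2. Definitions and notation

Let $\mathcal X=(X_1,\dots,X_n)$ be a random sample from a centered elliptical distribution in $\mathbb R^p$ with scatter matrix $\Sigma$. Write $r_i=\|\Sigma^{-1/2}X_i\|$, and let $R_i^M$ be the rank of $r_i$. For a $p$-element set $q\subset\{1,\dots,n\}$, let $\mathbb X_q$ be the matrix with columns $X_j$, $j\in q$, and put
$$c_{iq}=\mathbb X_q^{-1}X_i .$$

Given $s\in\{-1,1\}^p$, the hyperplane through the columns of $\mathbb X_q$ reflected by $s$ is $\{x:s^\top\mathbb X_q^{-1}x=1\}$. It strictly separates $\lambda X_i$ from $-\lambda X_i$ if and only if $\lambda|s^\top c_{iq}|>1$. If $i\in q$, then it contains $X_i$ or $-X_i$, and it will be called *incident* with $X_i$. Define the non-separation score
$$J_i(q,s)=\begin{cases}\mathrm I(\lambda|s^\top c_{iq}|<1),& i\notin q,\\ \omega,& i\in q.\end{cases}$$

A *design* is a list $q_1,\dots,q_m$ of index sets. Attach $k$ sign vectors $S_{u1},\dots,S_{uk}$ to each $q_u$. All sign vectors are uniform on $\{-1,1\}^p$ and independent of each other, of the design and of the sample. The counts of interest are
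$$L_i=\sum_{u=1}^m\frac1k\sum_{v=1}^k\big(1-J_i(q_u,S_{uv})\big),$$
where $k=\infty$ stands for the average over all $2^p$ sign vectors. Four cases will be used.

| Count | $\lambda$ | $\omega$ | $k$ |
|---|---|---|---|
| randomized lift-interdirections | $1$ | $1/2$ | $1$ |
| incomplete symmetrized lift-interdirections | $1$ | $1/2$ | $\infty$ |
| closed counts | $1$ | $0$ | $1$ |
| contracted counts | $p^{-1/2}$ | $1$ | $1$ |

The first two agree, up to a constant factor, with the definitions in Hudecová and Šiman (2022), where $\operatorname{sign}(0)=0$ gives weight $1/2$ to incident hyperplanes. The closed count is the number of hyperplanes meeting the closed segment $[-X_i,X_i]$. The contracted count is the randomized lift-interdirection of the point $X_i/\sqrt p$. All four are *invariant*, meaning unchanged by nonsingular linear transformations of the sample.

The ranks $\widehat R_i=\sum_j\mathrm I(L_j\le L_i)$ are called *consistent* if
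$$\frac{\widehat R_i}{n+1}=\frac{R_i^M}{n+1}+o_P(1).\tag{1}$$

A *comparison rule* is a family of statistics $\phi_{ij}=-\phi_{ji}\in[-1,1]$, and its error is
$$D_n=\binom n2^{-1}\sum_{i<j}\frac{1-\mathrm E\,\phi_{ij}\operatorname{sign}(r_i-r_j)}2 .$$
A count gives the rule $\phi_{ij}=\operatorname{sign}(L_i-L_j)$. Then $D_n$ is the expected proportion of wrongly ordered pairs, with ties counted as one half, and $1-2D_n$ is the expected Kendall correlation with the Mahalanobis ranks. Guessing gives $D_n=1/2$. The limits will be expressed through
$$A(\Lambda)=\frac1\pi\arctan\sqrt\Lambda,\qquad \Lambda\in[0,\infty].$$

**Assumption A.** *The sample comes from $N_p(0,\Sigma)$ with any positive definite $\Sigma$, where $p=p_n\to\infty$ and $\limsup p/n<1$.*

**Assumption B.** *The design is sampled uniformly, with or without replacement, independently of $\mathcal X$, and $m=m_n\to\infty$.*

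## 3. Theory

The starting point is the following result of Hudecová and Šiman (2022, Proposition 2). It builds on Oja and Paindaveine (2005) and Hudecová et al. (2020).

**Proposition 1.** *Let $p\ge2$ be fixed and let the sample come from a centered elliptical density. If Assumption B holds and $m/n\to\infty$, then the ranks of randomized lift-interdirections are consistent.*

The first new result gives the error in growing dimension.

**Proposition 2.** *Let Assumptions A and B hold, let $\lambda=1$ and $\omega\in\{0,1/2\}$, and let $k=k_n\in\{1,2,\dots,\infty\}$. If $k=1$ or $m/p\to\infty$, then*
$$D_n=A\left(\frac n{n-p}\left[\frac pn+\frac{\pi p^{3/2}}{km}+\frac{\pi^2\omega^2}{2}\,\frac{p^3}{nm}\right]\right)+o(1).\tag{2}$$

The three terms in brackets have different origins. The first is due to the unknown $\Sigma$. The second is the cost of sampling the reflections: a typical hyperplane passes at a distance of order $p^{-1/2}$ from the origin, so it separates almost every observation from its reflection and says little about the radius. The third arises because the number of incident hyperplanes varies between observations.

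Randomization is therefore not free. If $n=p^2$ and $m=\lceil p^{5/4}\rceil$, then $D_n\to0$ for the incomplete symmetrized lift-interdirections, whereas $D_n\to1/2$ for the randomized ones.

One might hope to reduce the second term by balancing the design, weighting the hyperplanes, or replacing the count with a better statistic. The next result rules this out. For $\lambda=1$ and $k=1$, call $B_i=(J_i(q_u,S_{u1}))_{u\le m}$ the *separation pattern* of $X_i$. Call a statistic of $\mathcal X$ *angular* if it is invariant and also unchanged when individual observations are multiplied by positive constants. The array of all interdirections is an example.

**Proposition 3.** *Let Assumption A hold.*

1. *Every invariant comparison rule has $D_n\ge A\big(p/(n-p)\big)-o(1)$.*
2. *Let $q_1,\dots,q_m$ be any design independent of $\mathcal X$, possibly random and with repetitions, with one independent uniform sign vector for each entry. If each $\phi_{ij}$ is a function of $B_i$, $B_j$, the design and an angular statistic, then*
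$$D_n\ge A\left(\frac n{n-p}\left[\frac pn+\frac{\pi p^{3/2}}m\right]\right)-o(1).\tag{3}$$

Claim 1 is a benchmark that follows from classical Wishart theory. Claim 2 is the main lower bound. It shows that $O(p^{3/2})$ hyperplanes never suffice for $D_n\to0$, and that $o(p^{3/2})$ hyperplanes are asymptotically no better than guessing. By Proposition 2 with $\omega=0$, the closed counts attain (3) under Assumption B. Hence the right-hand side of (3) is the exact asymptotic optimum over all these designs and rules.

The bound concerns the separation of $X_i$ from $-X_i$. The same hyperplanes are much more informative about points closer to the origin.

**Proposition 4.** *Let Assumptions A and B hold. If $p/n\to0$ or $m/p\to\infty$, then the contracted counts have*
$$D_n=A\left(\frac p{n-p}+\frac{\pi^2p}{3m}\right)+o(1).\tag{4}$$

For $m/p\to\infty$, they thus attain the benchmark for all invariant rules, at the same cost per hyperplane as the randomized lift-interdirections.

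**Corollary 1.** *Let Assumptions A and B hold.*

1. *The ranks of randomized lift-interdirections are consistent if and only if $p/n\to0$ and $m/(p^{3/2}+p^3/n)\to\infty$.*
2. *They are consistent for every sequence $m$ with $m/n\to\infty$ if and only if $p=O(n^{2/3})$.*
3. *The ranks of contracted counts are consistent if and only if $p/n\to0$ and $m/p\to\infty$.*

## 4. Numerical illustration

Table 1 evaluates the leading terms of (2)–(4). Its entries are asymptotic approximations, not simulation results. The first row is the largest normal setting in the power study of Hudecová and Šiman (2022), and the second uses the largest parameters of their timing study.

**Table 1.** Approximate proportion of wrongly ordered pairs for normal data.

| $(p,n,m)$ | Randomized | Closed, bound (3) | Contracted | Invariant benchmark |
|---|---|---|---|---|
| $(100,1000,5000)$ | 0.26 | 0.23 | 0.13 | 0.10 |
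| $(256,3200,3200)$ | 0.38 | 0.36 | 0.17 | 0.09 |

According to these approximations, a better design or rule would gain little in either setting, while contraction halves the error.

## 5. Concluding remarks

The normal law is elliptical, so the negative results limit any extension of Proposition 1 to growing dimension that covers all elliptical distributions. The formulas and the positive results are proved only for normal data. Their proofs use the fact that the radii differ by a relative amount of order $p^{-1/2}$, and other radial laws may have other thresholds.

Proposition 3(2) does not cover data-dependent designs, dependent sign vectors, or rules that see the sign vectors themselves. All the results concern the ranks. They do not imply that a signed-rank test using inconsistent ranks must lose its level or its power.

## Appendix A. Proofs and auxiliary results

Take $\Sigma=I_p$ by invariance, and write $\gamma=p/n$. It suffices to argue along subsequences on which $\gamma\to\gamma_0<1$ and all the ratios of $n,p,m,k$ considered below converge in $[0,\infty]$. Constants $c,C>0$ may depend on $\gamma_0$. The variables $Z,N_1,N_2,N_3$ are independent standard normal. The vector $S$ is uniform on $\{-1,1\}^p$ and $T$ is uniform on the sphere of radius $\sqrt p$. All of these are independent of the sample.

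Two standard facts are used repeatedly. First, let $\mathbb W\sim W_p(N,I_p)$ with $N\ge p$, and let $\mathbb Y$ be an independent $p\times l$ matrix of rank $l$. Then, given $\mathbb Y$,
$$(\mathbb Y^\top\mathbb W^{-1}\mathbb Y)^{-1}\sim W_l\big(N-p+l,(\mathbb Y^\top\mathbb Y)^{-1}\big)\tag{A.1}$$
(Muirhead, 1982, Theorem 3.2.11).

Second, the $l$-dimensional marginal density of $T$, for $l=1,2$, is
$$f_l(x)=f_l(0)(1-\|x\|^2/p)_+^{(p-l-2)/2}=f_l(0)(1+O(\|x\|^2)).$$
Here $f_1(0)=(2\pi)^{-1/2}+O(1/p)$ and $f_2(0)\le1$. The function $F(t)=\mathrm P(|T_1|<t)$ satisfies, uniformly in $t\ge0$,
$$F(t)=2f_1(0)\,t\,(1+O(t^2)),\qquad F(t)=2\Phi(t)-1+O(1/p).\tag{A.2}$$
The last estimate is due to Diaconis and Freedman (1987).

From now on, put
$$\mathbb W=\sum_{j\ge3}X_jX_j^\top,\quad d_i^2=X_i^\top\mathbb W^{-1}X_i,\quad \delta=\log(d_1/d_2),\quad \psi=\operatorname{sign}(r_1-r_2).$$
For $i\notin q$, put
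$$t_{iq}=1/\|c_{iq}\|,\qquad H_{iq}=\mathrm P(\lambda|S^\top c_{iq}|<1\mid\mathcal X),\qquad F_{iq}=F(t_{iq}/\lambda).$$
Let $\bar H_i$ and $\bar F_i$ be the averages of $H_{iq}$ and $F_{iq}$ over all $q\not\ni i$. Finally, let
$$(b,\alpha,\beta)=\begin{cases}(p^{-1/2},\,2/\pi,\,2/\pi),&\lambda=1,\\ (1,\,1/2,\,1/\pi),&\lambda=p^{-1/2}.\end{cases}$$

The auxiliary Lemmas 1–3 follow the main proofs. Two of their consequences are needed throughout. Lemma 3 and Lemma 2(1) give
$$\bar H_i/b\to\alpha,\quad \bar F_i/b\to\alpha\ \text{ in probability},\qquad \bar H_2-\bar H_1=b\beta\big(\delta+o_P(p^{-1/2})\big).\tag{A.3}$$
Sheppard's formula states that $\mathrm E\operatorname{sign}(N_1)\operatorname{sign}(N_1+\sqrt\Lambda N_2)=1-2A(\Lambda)$. With Lemma 2(1), it gives for $0\le\zeta<\infty$
$$\mathrm E\,\psi\operatorname{sign}(\sqrt p\,\delta+\sqrt\zeta N_3)\to1-2A\Big(\frac{\gamma_0}{1-\gamma_0}+\zeta\Big).\tag{A.4}$$

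**Proof of Propositions 2 and 4.** Write the argument of $A$ in (2) or (4) as $\gamma/(1-\gamma)+\zeta_n$, and let $\zeta_n\to\zeta$. By exchangeability, $1-2D_n=\mathrm E\,\psi\operatorname{sign}(L_1-L_2)$.

Suppose first that $\lambda=k=1$ and $m=O(p)$. Then $\zeta=\infty$. Proposition 3(2), whose proof does not use the present one, applies to the rule and to its negative and gives $D_n\to1/2$. Hence one may assume $m/p\to\infty$ whenever $\lambda=1$.

*Step 1: the conditional mean.* Write $L_1-L_2=\sum_u\Delta_u$, where $\Delta_u$ is the average of $J_2-J_1$ over the sign vectors of $q_u$. Then $|\Delta_u|\le1$ and
$$\mathrm E(\Delta_u\mid\mathcal X)=(1-\gamma)(\bar H_2-\bar H_1).$$
Set $a_n=m(1-\gamma)b\beta/\sqrt p$. By (A.3),
$$\mathrm E(L_1-L_2\mid\mathcal X)/a_n=\sqrt p\,\delta+o_P(1).\tag{A.5}$$

Under both sampling schemes, the conditional variance of $L_1-L_2$ is at most $m$. If $m>p^3$, or if $\lambda=p^{-1/2}$ and $m/p\to\infty$, then $m/a_n^2\to0$ and $\zeta=0$. In these cases (A.4) and (A.5) finish the proof.

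If $m\le p^3$, the two sampling schemes can be coupled to coincide with probability at least $1-m^2/\binom np$. This tends to one because $\binom np\ge\gamma^{-p}$. So assume that the $\Delta_u$ are conditionally i.i.d., and write $\sigma^2=\operatorname{var}(\Delta_u\mid\mathcal X)$.

*Step 2: the variance for $\lambda=1$.* Put $H_{iq}=\omega$ for $i\in q$. For a uniform $q$ and $J_i=J_i(q,S)$,
$$\mathrm E(\Delta_u^2\mid\mathcal X)=\tfrac1k\,\mathrm E\big((J_2-J_1)^2\mid\mathcal X\big)+\big(1-\tfrac1k\big)\mathrm E\big((H_{2q}-H_{1q})^2\mid\mathcal X\big).$$
Exactly one of the indices $1,2$ lies in $q$ with probability $\pi_1=2p(n-p)/(n(n-1))\sim2\gamma(1-\gamma)$.

If neither lies in $q$, consider the normal vector $w=(\mathbb X_q^\top)^{-1}S$ of the hyperplane. It is independent of $X_1,X_2$ and spherically distributed, and by (A.1), $\|w\|^2$ has the law of $p/Z^2$. For such $q$,
$$\mathrm E J_1J_2=\mathrm P(|w^\top X_1|<1,\ |w^\top X_2|<1)\le\mathrm E\|w\|^{-2}=1/p .$$
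Moreover, $\mathrm EH_{iq}^2=O(1/p)$ for $i\notin q$ by Lemma 3. Expanding the squares and applying Markov's inequality gives
$$\mathrm E\big((J_2-J_1)^2\mid\mathcal X\big)=\omega^2\pi_1+(1-\gamma)(\bar H_1+\bar H_2)+O_P(\omega\gamma p^{-1/2}+p^{-1}),$$
$$\mathrm E\big((H_{2q}-H_{1q})^2\mid\mathcal X\big)=\omega^2\pi_1+O_P(\omega\gamma p^{-1/2}+p^{-1}).$$
The squared conditional mean of $\Delta_u$ is $O_P(p^{-2})$. Therefore, by (A.3),
$$\sigma^2=2(1-\gamma)\Big(\omega^2\gamma+\frac2{\pi k\sqrt p}\Big)(1+o_P(1))+O_P(1/p).$$
Since $a_n=2m(1-\gamma)/(\pi p)$ and $p/m\to0$,
$$m\sigma^2/a_n^2=\zeta_n(1+o_P(1))+o_P(1).\tag{A.6}$$

*Step 3: the variance for $\lambda=p^{-1/2}$.* Only the case $\gamma\to0$ remains. Then $\sigma^2=\bar H_1+\bar H_2-2U+o_P(1)$, where $U$ is the average of $\mathrm E(J_1J_2\mid\mathcal X)$ over all $q\subset\{3,\dots,n\}$.

Given $X_1,X_2$, this is a U-statistic of order $p$ in $n-2$ observations, with a kernel in $[0,1]$. Its variance is thus at most $p/(n-2)\to0$ (Hoeffding, 1948). The Gram matrix of $X_1,X_2$ divided by $p$ tends to $I_2$. Hence the conditional law of $(w^\top X_1,w^\top X_2)/\sqrt p$ given $X_1,X_2$ tends in probability to that of $(N_1,N_2)/|Z|$. Consequently,
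$$U\to\mathrm P(|N_1|<|Z|,\ |N_2|<|Z|)=1/3$$
in probability. So $\sigma^2\to1/3$ in probability, and (A.6) holds again.

*Step 4: the limit.* In both cases $a_n\sqrt{1+\zeta_n}\to\infty$, and the summands are bounded. Lindeberg's theorem therefore applies conditionally on $\mathcal X$.

If $\zeta<\infty$, the conditionally centered part of $(L_1-L_2)/a_n$ tends to $\sqrt\zeta N_3$, independently of the limit in Lemma 2(1). The claim then follows from (A.5) as in (A.4). If $\zeta=\infty$, then $(L_1-L_2)/(a_n\sqrt{\zeta_n})$ tends to $N_3$ independently of $\psi$, so $D_n\to1/2$. $\square$

**Proof of Proposition 3.** Relabel the observations by an independent uniform permutation, and regard that permutation as part of the design $\mathcal Q$. Then $1-2D_n=\mathrm E\,\phi\psi$, where $\phi$ is the rule for the new pair $(1,2)$. Each $q_u$ is now uniformly distributed.

Let $\Psi$ be the conditional expectation of $\psi$ given the whitened sample $\mathcal V$ of Lemma 2(3). Invariant statistics of $\mathcal X$ are functions of $\mathcal V$, and $|\Psi|=\Psi\operatorname{sign}\delta$ by that lemma. Every invariant rule therefore satisfies
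$$\mathrm E\,\phi\psi\le\mathrm E|\Psi|=\mathrm E\,\psi\operatorname{sign}\delta .$$
With (A.4), this proves claim 1.

For claim 2, let $\zeta_n=\pi p^{3/2}/((1-\gamma)m)\to\zeta$. Claim 1 covers $\zeta=0$, so assume $\zeta>0$. Then $m=O(p^{3/2})$. Take $\omega=0$, which changes nothing because the rule knows the design.

*Step 1: exchanging two radii.* Put
$$\mathcal X^*=(e^{-\delta}X_1,e^{\delta}X_2,X_3,\dots,X_n),$$
and mark quantities computed from $\mathcal X^*$ with an asterisk. The function $h(\mathcal X,\mathcal Q)=\mathrm E(\phi\mid\mathcal X,\mathcal Q)$ is invariant. By Lemma 2(2), a linear image of $\mathcal X^*$ is a standard normal sample beginning with $X_2,X_1$. Hence $\mathrm E\,h\psi=-\mathrm E\,h^*\psi$.

Let $\mathrm{TV}$ be the total variation distance between the laws of $(B_1,B_2)$ for the samples $\mathcal X$ and $\mathcal X^*$, with only the sign vectors random. Angular statistics agree on the two samples, so $|h-h^*|\le2\,\mathrm{TV}$. Thus
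$$\mathrm E\,\phi\psi=\tfrac12\mathrm E\,(h-h^*)\Psi\le\mathrm E\big[\mathrm E(\mathrm{TV}\mid\mathcal X)\,|\Psi|\big].\tag{A.7}$$

*Step 2: spherical signs.* In the definition of the patterns, replace the sign vectors with independent copies of $T$. For each $u$, the pair $(J_1,J_2)$ takes at most four values.

Use the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ and Lemma 1. They show that the replacement moves the law of this pair by a squared Hellinger distance with expectation $O(p^{-2})$. Squared Hellinger distances are subadditive over independent coordinates. Therefore the law of $(B_1,B_2)$ moves by an expected total variation distance $O(\sqrt m/p)=o(1)$.

The same holds for $\mathcal X^*$, because its coefficient vectors are those of a standard normal sample. It thus suffices to bound $\mathrm{TV}$ after the replacement.

*Step 3: a regular event.* Let $\eta=p^{-1/2}\log p$. With probability tending to one, $|\delta|\le\eta$ and every $q$ in the design has the following properties.

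- (i) If $i\in\{1,2\}\setminus q$, then $t_{iq}\le\eta$, and all coordinates of $c_{iq}/\|c_{iq}\|$ are at most $\eta$ in absolute value.
- (ii) If $1,2\notin q$, then each of $c_{1q},c_{2q}$ is at distance at least $1/\eta$ from the line spanned by the other.

Indeed, $c_{iq}$ is spherically distributed, and $r_i^2t_{iq}^2\sim\chi_1^2$ by (A.1). In (ii), the inverse squared distances are the diagonal entries of the inverse Gram matrix of $c_{1q},c_{2q}$. By (A.1), that matrix is conditionally $W_2(2,\mathbb G_0^{-1})$, where $\mathbb G_0$ is the Gram matrix of $X_1,X_2$. The eigenvalues of $\mathbb G_0$ exceed $p/2$ outside an event of probability $O(e^{-cp})$.

Each requirement in (i) and (ii) therefore fails with probability $O(e^{-c\log^2p})$, and a union bound applies. Work on this event in Steps 4 and 5.

*Step 4: one likelihood ratio.* Fix $q=q_u$ and drop it from the notation. Let $1+\varepsilon_u$ be the likelihood ratio of $(J_1,J_2)$ under $\mathcal X^*$ with respect to $\mathcal X$. The aim is to show that, uniformly in $u$,
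$$\varepsilon_u=\delta(J_1-J_2)+O(\eta^2).\tag{A.8}$$

Suppose $1,2\notin q$. Then $c_1^*=e^{-\delta}c_1$ and $c_2^*=e^{\delta}c_2$. By (A.2), $F_i=O(\eta)$ and
$$F_1^*=F_1\big(1+\delta+O(\eta^2)\big),\qquad F_2^*=F_2\big(1-\delta+O(\eta^2)\big).\tag{A.9}$$
The probability $F_{12}$ of $J_1=J_2=1$ is the integral of $f_2$ over the parallelogram $\{x:|x^\top c_1|<1,\ |x^\top c_2|<1\}$ in the span of $c_1,c_2$. By (ii), this parallelogram lies within distance $2\eta$ of the origin and has area at most $4\eta\min(t_1,t_2)$. The starred parallelogram has the same area and also has radius $O(\eta)$. Hence
$$F_{12}=O\big(\eta\min(F_1,F_2)\big),\qquad F_{12}^*=F_{12}(1+O(\eta^2)).$$
The four outcomes have probabilities $F_{12}$, $F_1-F_{12}$, $F_2-F_{12}$ and $1-F_1-F_2+F_{12}$. Their likelihood ratios are therefore $1$, $1+\delta$, $1-\delta$ and $1$, each up to $O(\eta^2)$. This is (A.8).

Suppose $2\in q$ and $1\notin q$, so that $J_2=0$. Then $c_1^*$ equals $e^{-\delta}c_1$, except that the coordinate belonging to $X_2$ has a further factor $e^{-\delta}$. By (i), $t_1^*=e^\delta t_1(1+O(\eta^3))$. The first relation in (A.9) still holds and gives (A.8). The opposite case is symmetric. If $1,2\in q$, then $\varepsilon_u=0$.

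*Step 5: the product.* Given $\mathcal X$ and $\mathcal Q$, the $\varepsilon_u$ are independent, centered and $O(\eta)$. By (A.8) and $F_{12}=O(\eta^2)$, their total variance is $V+O(m\eta^4)=V+o(1)$, where
$$V=\delta^2\sum_{u=1}^m\ \sum_{i\in\{1,2\}\setminus q_u}F_{iq_u}.$$
Put $\chi(x)=2\Phi(\sqrt x/2)-1$. Then, uniformly on the regular event,
$$\mathrm{TV}=\mathrm E\Big[\Big(1-\prod_u(1+\varepsilon_u)\Big)_+\ \Big|\ \mathcal X,\mathcal Q\Big]\le\chi(V)+o(1).\tag{A.10}$$

To see this, take any sequence of samples and designs in the regular event with $V\to V_0$. If $V_0=\infty$, the bound is trivial. Otherwise, $\sum\varepsilon_u\to N(0,V_0)$ in law by Lindeberg's theorem, and $\sum\varepsilon_u^2\to V_0$ in probability because its variance is $O(\eta^2)$. Thus $\sum\log(1+\varepsilon_u)\to N(-V_0/2,V_0)$ in law, and the expectation in (A.10) tends to $\chi(V_0)$.

*Step 6: averaging over the design.* Each $q_u$ is uniform and independent of $\mathcal X$. So, whatever the dependence among the $q_u$, (A.3) gives
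$$\mathrm E(V\mid\mathcal X)=\delta^2m(1-\gamma)(\bar F_1+\bar F_2)=\frac{4p\delta^2}{\zeta_n}(1+o_P(1)).$$
The function $\chi$ is concave. Jensen's inequality and (A.10) yield
$$\mathrm E(\mathrm{TV}\mid\mathcal X)\le2\Phi\big(\sqrt{p/\zeta}\,|\delta|\big)-1+o_P(1),$$
with a bounded remainder. Insert this into (A.7) and use $|\Psi|=\Psi\operatorname{sign}\delta$ to obtain
$$\mathrm E\,\phi\psi\le\mathrm E\,\psi\big(2\Phi(\sqrt{p/\zeta}\,\delta)-1\big)+o(1).$$
For $\zeta=\infty$, the right-hand side is $o(1)$. For $\zeta<\infty$, its main term equals the left-hand side of (A.4). Both cases give (3). $\square$

**Proof of Corollary 1.** First, (1) is equivalent to $D_n\to0$. One direction follows from $\mathrm E|\widehat R_1-R_1^M|\le2(n-1)D_n$. Conversely, $(R_1^M-R_2^M)/n$ has a continuous limit law. So (1) implies that $\widehat R_1-\widehat R_2$, and hence $L_1-L_2$, has sign $\psi$ with probability tending to one.

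Claim 1 now follows from (2), and claim 3 from (4) and Proposition 3(1).

If $p=O(n^{2/3})$, then $p^{3/2}+p^3/n=O(n)$, which gives sufficiency in claim 2. Otherwise $p^{3/2}/n\to\infty$ along a subsequence. There, $m=\lceil n^{1/2}p^{3/4}\rceil$ satisfies $m/n\to\infty$, while $D_n\to1/2$ by (2). $\square$

The first lemma belongs to the phenomenon found by Klartag and Sodin (2012): sums with random spherical coefficients obey the central limit theorem with an error of order $1/p$. A bound proportional to the probability of the event is needed here.

**Lemma 1.** *Fix $q$. Let $\mathcal C$ be a set of vectors $s$ defined by conditions $\lambda|s^\top c_{iq}|<1$, or their negations, for indices $i\notin q$. Put $P_S=\mathrm P(S\in\mathcal C\mid\mathcal X)$ and $P_T=\mathrm P(T\in\mathcal C\mid\mathcal X)$. Then, with $0/0=0$,*
$$\mathrm E(P_S-P_T)^2\le Cp^{-2}\,\mathrm EP_T,\qquad \mathrm E\frac{(P_S-P_T)^2}{P_T}\le Cp^{-2}.$$

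**Proof.** Let $\mathbb O$ be an independent Haar orthogonal matrix. Since $\mathbb X_q\mathbb O$ has the law of $\mathbb X_q$, the vectors $c_{iq}$, $i\notin q$, may be replaced jointly with $\mathbb O^\top c_{iq}$. This leaves $P_T$ unchanged and turns $P_S$ into $\mathrm E_S\,g(\mathbb OS)$, where $g$ is the even indicator of $\mathcal C$. Given $\mathcal X$, this quantity has mean $P_T$. It suffices to bound its variance over $\mathbb O$ by $Cp^{-2}P_T$.

Expand $g=\sum_{l\text{ even}}g_l$ into spherical harmonics on the sphere of radius $\sqrt p$, so that $\sum\|g_l\|^2=P_T$. Let $P_l$ be the Gegenbauer polynomials for this sphere, normalized by $P_l(1)=1$. The addition theorem and Laplace's integral (Müller, 1966) state that
$$\mathrm E\,g(\mathbb Ox)g(\mathbb Oy)=\sum_l\|g_l\|^2P_l(x^\top y/p),\qquad P_l(z)=\mathrm E\big(z+\mathrm i\sqrt{1-z^2}\,\theta\big)^l ,$$
where $\theta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

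The variance therefore equals $\sum_{l\ge2}\|g_l\|^2\,\mathrm EP_l(\kappa)$, where $\kappa=S^\top\tilde S/p$ and $\tilde S$ is an independent copy of $S$. Since $P_2(z)=(pz^2-1)/(p-1)$ and $\mathrm E\kappa^2=1/p$, the term $l=2$ vanishes. For $l\ge4$, the number raised to the power $l$ has modulus at most one, so
$$\mathrm E|P_l(\kappa)|\le\mathrm E(\kappa^2+\theta^2)^2\le\frac6{p^2}+\frac6{p^2-1}.\qquad\square$$

**Lemma 2.**

1. *For $i=1,2$, one has $\log\big((n-p)d_i^2/p\big)=O_P(p^{-1/2})$ and $X_i^\top\big(\sum_{j\ne i}X_jX_j^\top\big)^{-1}X_i=d_i^2(1+O_P(1/p))$. Furthermore,*
$$\big(\sqrt p\log(r_1/r_2),\ \sqrt p\,\delta\big)\xrightarrow{\mathcal D}\Big(N_1,\ N_1+\sqrt{\gamma_0/(1-\gamma_0)}\,N_2\Big).$$
2. *There is a random nonsingular matrix $\mathbb M$ such that $\mathbb M\mathcal X^*=(X_2,X_1,\mathbb MX_3,\dots,\mathbb MX_n)$ has the law of $\mathcal X$.*
3. *Let $\mathbb S=\sum_{j=1}^nX_jX_j^\top$, $V_j=\mathbb S^{-1/2}X_j$, $\mathcal V=(V_1,\dots,V_n)$ and $\Psi=\mathrm E(\psi\mid\mathcal V)$. Then $|\Psi|=\Psi\operatorname{sign}\delta$.*

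**Proof.** (1) Let $\mathbb G=(X_i^\top\mathbb W^{-1}X_j)_{i,j\le2}$. By (A.1), $\mathbb G^{-1}\sim W_2(n-p,\mathbb G_0^{-1})$ given $X_1,X_2$.

The squared correlation coefficient of $\mathbb G_0$ is $O_P(1/p)$. Since $n-p\ge cp$, the same holds for $\mathbb G^{-1}$, and hence for $\mathbb G$. It follows that
$$d_i^2=\frac{r_i^2}{Q_i}(1+O_P(1/p)),\qquad Q_i=\frac{(\mathbb G^{-1})_{ii}}{(\mathbb G_0^{-1})_{ii}}.$$
Given $X_1,X_2$, the $Q_i$ are $\chi^2_{n-p}$ variables formed from normal pairs whose correlation tends to zero. The central limit theorem for $r_1^2,r_2^2,Q_1,Q_2$ gives the first and last assertions. The middle one follows from the Sherman–Morrison formula, which for $i=1$ gives the value $G_{11}-G_{12}^2/(1+G_{22})$.

(2) The matrix $\mathbb W^{-1/2}(X_3,\dots,X_n)$ is uniform on a Stiefel manifold and independent of $(\mathbb W,X_1,X_2)$. Let $\mathbb O$ be the reflection exchanging the unit vectors $\mathbb W^{-1/2}X_1/d_1$ and $\mathbb W^{-1/2}X_2/d_2$, and put $\mathbb M=\mathbb W^{1/2}\mathbb O\mathbb W^{-1/2}$.

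Then $\mathbb M(e^{-\delta}X_1)=X_2$ and $\mathbb M(e^\delta X_2)=X_1$. Multiplication by $\mathbb M$ also preserves the conditional law of $(X_3,\dots,X_n)$ given $(\mathbb W,X_1,X_2)$. Exchangeability of the first two observations gives the claim.

(3) The matrix $\mathbb S$ is independent of $\mathcal V$ and has a rotation invariant law. Since $r_i^2=V_i^\top\mathbb SV_i$, the pair $(r_1/\|V_1\|,\,r_2/\|V_2\|)$ is exchangeable given $\mathcal V$. Hence $\Psi\,(\|V_1\|-\|V_2\|)\ge0$.

By the Woodbury formula, the Gram matrix of $V_1,V_2$ is $I_2-(I_2+\mathbb G)^{-1}$. Therefore
$$\|V_1\|^2-\|V_2\|^2=\frac{d_1^2-d_2^2}{\det(I_2+\mathbb G)},$$
which has the sign of $\delta$. $\square$

**Lemma 3.** *For $i=1,2$ and $q\not\ni i$, one has $\mathrm EH_{iq}^2=O(b^2)$. Both $\bar H_i/b$ and $\bar F_i/b$ equal*
$$\alpha-\frac\beta2\log\Big(\frac{n-p}p\,d_i^2\Big)+o_P(p^{-1/2}).$$

**Proof.** Take $i=1$, and rotate the coordinates so that $X_1=r_1e_1$. Let $\xi\in\mathbb R^{n-1}$ contain the first coordinates of $X_2,\dots,X_n$, and let $\mathbb B$ be the $(n-1)\times(p-1)$ matrix of their other coordinates. Then $r_1$, $\xi$ and $\mathbb B$ are independent.

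Let $\Pi$ be the orthogonal projection onto $\ker\mathbb B^\top$, which has dimension $n-p$. For $q\not\ni1$, this kernel contains a unit vector $\nu_q$ supported on $q$, unique up to sign. Put $Z_q=\nu_q^\top\xi$.

The equation $\mathbb X_qc_{1q}=r_1e_1$ identifies $c_{1q}$ with $r_1\nu_q/Z_q$. Hence $t_{1q}=|Z_q|/r_1$. Given $\mathbb B$, the $Z_q$ are jointly normal with zero means, unit variances and correlations $\varrho=\nu_q^\top\nu_{\tilde q}$.

*Step 1: the correlations.* For independent uniform $q,\tilde q\subset\{2,\dots,n\}$, it will be shown that
$$\mathrm E\varrho^2=\frac1{n-p}+o(1/p),\qquad \mathrm E\varrho^4=O(p^{-2}).\tag{A.11}$$

Let $j=|q\cap\tilde q|$ and $l=p-j$. The variable $j$ is hypergeometric with mean $p^2/(n-1)$. By Hoeffding (1963), $j/p\to\gamma_0$ in probability, and $l\ge cp$ outside an event of probability $O(e^{-cp})$. Fix $q,\tilde q$ with $l\ge cp$.

The vectors of $\ker\mathbb B^\top$ supported on $q\cup\tilde q$ form a uniformly distributed $(l+1)$-dimensional subspace of $\mathbb R^{p+l}$. Represent it as the column space of a standard normal $(p+l)\times(l+1)$ matrix $\Gamma$. Let $y$ be a unit vector orthogonal to the rows of $\Gamma$ indexed by $\tilde q\setminus q$, and let $\tilde y$ be a unit vector orthogonal to those indexed by $q\setminus\tilde q$. Then
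$$|\varrho|=\frac{|Y|}{\|\Gamma y\|\,\|\Gamma\tilde y\|},\qquad Y=(\Gamma y)^\top\Gamma\tilde y,$$
and both squared norms are $\chi_p^2$.

Up to their signs, $y$ and $\tilde y$ are independent uniform unit vectors, independent of the $j$ shared rows. Given $y,\tilde y$, the variable $Y$ is a sum of $j$ independent products of two standard normals with correlation $\kappa=y^\top\tilde y$. Since $\mathrm E\kappa^2=1/(l+1)$,
$$\mathrm EY^2=j+\frac{j(j+1)}{l+1}=\frac{j(p+2)}{l+1},\qquad \|Y\|_{L^8}\le C\sqrt j+j\|\kappa\|_{L^8}\le C\sqrt p .$$
Also, $p/(\|\Gamma y\|\|\Gamma\tilde y\|)\to1$ in $L^8$. Hölder's inequality gives $\mathrm E\varrho^4=O(p^{-2})$ and $p\,\mathrm E\varrho^2=j/(l+1)+o(1)$, uniformly for $l\ge cp$. Averaging over $j$ proves (A.11), because $j/(l+1)$ and $p/(n-p)$ both tend to $\gamma_0/(1-\gamma_0)$.

*Step 2: linearization.* By (A.2), $\mathrm EF_{1q}^2=O(b^2)$. Lemma 1 then gives $\|H_{1q}-F_{1q}\|_{L^2}=O(bp^{-3/4})$. This proves the moment bound and reduces the claim to $\bar F_1$.

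Put $\ell=\log(r_1/\sqrt p)$. Define $g(z)=\sqrt{2/\pi}\,|z|$ if $\lambda=1$, and $g(z)=2\Phi(|z|)-1$ if $\lambda=p^{-1/2}$. In both cases, direct integration gives
$$\mathrm Eg(Z)=\alpha,\qquad \mathrm EZg'(Z)=\mathrm E(Z^2-1)g(Z)=\beta .$$
By (A.2) and Taylor's formula in $\ell$,
$$F_{1q}/b=g(Z_qe^{-\ell})+O_{L^2}(1/p)=g(Z_q)-\ell Z_qg'(Z_q)+O_{L^2}(1/p).\tag{A.12}$$
Here the Taylor remainder is at most $C\ell^2e^{|\ell|}(1+|Z_q|)$.

*Step 3: averaging over $q$.* Hermite polynomials of degree $h$ in $Z_q$ and $Z_{\tilde q}$ have conditional correlation $\varrho^h$, and different degrees are uncorrelated. The average of $Z_qg'(Z_q)$ therefore has variance $O(\mathrm E\varrho^2)$, and it tends to $\beta$ in probability.

Since $g$ is even, $g(z)=\alpha+\frac\beta2(z^2-1)+g_4(z)$, where $g_4$ contains only Hermite degrees at least four. By (A.11), the average of $g_4(Z_q)$ has second moment $O(\mathrm E\varrho^4)=O(p^{-2})$.

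The average of $Z_q^2$ is $\xi^\top\mathbb K\xi$, where $\mathbb K$ is the average of $\nu_q\nu_q^\top$. As $\operatorname{tr}\mathbb K=1$ and $\mathbb K\Pi=\mathbb K$,
$$\mathrm E\Big(\xi^\top\mathbb K\xi-\frac{\xi^\top\Pi\xi}{n-p}\Big)^2=2\,\mathrm E\operatorname{tr}\Big(\mathbb K-\frac\Pi{n-p}\Big)^2=2\Big(\mathrm E\varrho^2-\frac1{n-p}\Big)=o(1/p).$$
Now average (A.12). Since $\ell$ and $\xi^\top\Pi\xi/(n-p)-1$ are both $O_P(p^{-1/2})$,
$$\bar F_1/b=\alpha+\frac\beta2\log\frac{\xi^\top\Pi\xi}{n-p}-\frac\beta2\log\frac{r_1^2}p+o_P(p^{-1/2}).$$
Finally, the Schur complement formula gives $r_1^2/(\xi^\top\Pi\xi)=X_1^\top\big(\sum_{j\ne1}X_jX_j^\top\big)^{-1}X_1$. By Lemma 2(1), this equals $d_1^2(1+O_P(1/p))$. $\square$

## References

Briend, S., Lugosi, G., Oliveira, R.I., 2023. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

Diaconis, P., Freedman, D., 1987. A dozen de Finetti-style results in search of a theory. Ann. Inst. Henri Poincaré Probab. Stat. 23, 397–423.

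Hettmansperger, T., Möttönen, J., Oja, H., 1999. The geometry of the affine invariant multivariate sign and rank methods. J. Nonparametr. Stat. 11, 271–285.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Stat. 19, 293–325.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13–30.

Hudecová, Š., Klicnarová, J., Šiman, M., 2020. Incomplete interdirections and lift-interdirections. J. Nonparametr. Stat. 32, 93–108.

Hudecová, Š., Šiman, M., 2022. Multivariate ranks based on randomized lift-interdirections. Comput. Stat. Data Anal. 172, 107480.

Hudecová, Š., Šiman, M., 2024. Stochastic hyperplane-based ranks and their use in multivariate portmanteau tests. J. Multivar. Anal. 204, 105344.

Klartag, B., Sodin, S., 2012. Variations on the Berry–Esseen theorem. Theory Probab. Appl. 56, 403–419.

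Knudson, K., Saab, R., Ward, R., 2016. One-bit compressive sensing with norm estimation. IEEE Trans. Inf. Theory 62, 2748–2758.

Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley, New York.

Müller, C., 1966. Spherical Harmonics. Lecture Notes in Mathematics 17. Springer, Berlin.

Oja, H., Paindaveine, D., 2005. Optimal signed-rank tests based on hyperplanes. J. Stat. Plan. Inference 135, 300–323.

Paindaveine, D., Verdebout, T., 2016. On high-dimensional sign tests. Bernoulli 22, 1745–1769.

Rademacher, L., Vempala, S., 2008. Dispersion of mass and the complexity of randomized geometric algorithms. Adv. Math. 219, 1037–1069.

Randles, R., 1989. A distribution-free multivariate sign test based on interdirections. J. Am. Stat. Assoc. 84, 1045–1050.

Sao, P., 2026. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155.
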